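\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title{For Differential Equations with $m$ Unknown Functions,\\ $m+1$ Trajectories Are Generically Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid differential equation models contain unknown constants together with unknown functions. Structural identifiability says what unlimited data would determine, but an experimenter has only finitely many trajectories. We treat models with any number of constants and $m$ unknown continuous functions of scalar, possibly different, features of the state. Under explicit nondegeneracy conditions, $m$ neighboring trajectories determine none of the constants, whereas $m+1$ leave only a finite-dimensional ambiguity, and leave none when the known terms are generic. On compact feature ranges, finitely many trajectories from any dense family are as informative as all trajectories together. The error in an identifiable constant is then bounded by a multiple of the equation residual, with no assumption on the size or regularity of the learned functions. The key condition is that no two features satisfy a separable conservation law, and it cannot be dropped. We also prove a local version for nonlinear models with hidden states, and show that one trajectory approaching a limit cycle can suffice.
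\end{abstract}

\section{Introduction}

Universal Differential Equations \cite{ude} and Universal Physics-Informed Neural Networks \cite{upinn} represent the unknown mechanisms in a model by neural networks and train them along with the unknown constants. The fitted terms can be interpreted only if the data distinguish them from one another.

Manor and Kohandel \cite{mk} gave conditions for this that refer to the observed data. When all unknown terms depend on one feature of the state, two observations with the same feature value separate them. They ask for a theory of more general functional forms. The main difficulty appears as soon as different mechanisms depend on different features. Each observation then couples values of several unknown functions, each of those values is coupled to others by further observations, and the chain need never close.

For $p$ unknown constants in an analytic model, Sontag \cite{sontag} proved that $2p+1$ experiments are as informative as all experiments. For unknown functions it is not clear that any finite number will do. The unknown is infinite-dimensional, and finitely many trajectories cover a null set of the state space. Restricting to analytic functions does not avoid the problem: networks approximate every continuous function, so an error bound that is uniform over networks must hold for all continuous functions.

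We make three contributions.
\begin{enumerate}
\item We give a condition on the observed trajectories that extends the two-point condition of \cite{mk} to any number of features (Theorem~\ref{criterion}).
\item We show that $m+1$ trajectories meet this condition, and that this number is optimal (Theorem~\ref{threshold}). We deduce that finitely many trajectories stably recover whatever is structurally identifiable (Theorem~\ref{global}).
\item We extend finite determination, locally, to nonlinear models observed through one scalar output (Theorem~\ref{hidden}).
\end{enumerate}

Section~\ref{background} describes the problem and earlier work. Section~\ref{theory} states the results, and Section~\ref{applications} applies them to three cases. Sections~\ref{discussion} and~\ref{conclusion} cover limitations and open questions. The longer proofs are in the Appendix.

\section{Background and Related Work}\label{background}

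Bounds on the number of experiments are known for finite-dimensional unknowns \cite{sontag,opps}, and Boull\'e et al.\ \cite{bhot} prove a zero--one law for one experiment and a finite analytic dictionary. Loman, Browning and Baker \cite{lbb} develop structural identifiability for unknown functions, assuming unlimited noiseless data. The conditions of \cite{mk}, like the three-trajectory theorem of Wang et al.\ \cite{wang}, compare observations on a level set of a single feature. Closest in mathematical spirit are Paneah \cite{paneah} and Shalit \cite{shalit}, who show that certain Cauchy-type functional equations are determined by their restrictions to suitable curves. In our problem the curves are dictated by the dynamics.

\subsection{The Model}

Let $f$ be a smooth vector field on a connected open set $\Omega\subset\R^n$, $n\ge2$. Suppose that the $q$th equation of $\dot x=f(x)$ has the form
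\begin{equation}\label{model}
\dot x_q=d(x)+\beta\cdot g(x)+\sum_{j=1}^r C_j(x)\cdot u_j(H_j(x)).
\end{equation}
The functions $d,g,C_j$ and the scalar \emph{features} $H_j$ are known and smooth. The unknowns are $\beta\in\R^p$ and continuous functions $u_j$ with values in $\R^{m_j}$. There are thus $m=m_1+\dots+m_r$ unknown scalar functions. We write $\dot H_j=dH_j(f)$, and for $z=(\beta,u)$ we put
\[
Tz=\beta\cdot g+\sum_j C_j\cdot(u_j\circ H_j).
\]
An \emph{arc} is a solution $\gamma:I\to\Omega$ on a compact time interval. Let $z^*$ be the truth and $\bar z$ a \emph{candidate}, always with continuous $\bar u$. Its residual on a finite set $\Gamma$ of arcs $\gamma_k:I_k\to\Omega$ is
\[
\mathcal R_\Gamma(\bar z)=\sum_k\int_{I_k}\big|(f_q-d-T\bar z)(\gamma_k(t))\big|\,dt
=\sum_k\big\|T(\bar z-z^*)\circ\gamma_k\big\|_{L^1}.
\]
The candidate \emph{fits} $\Gamma$ if the residual is zero. The space $\mathcal Z=\{z: Tz=0\text{ on }\Omega\}$ is the ambiguity that no data can remove.

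\subsection{The Problem of Several Features}

Consider the oscillator
\begin{equation}\label{oscillator}
\dot x=v,\qquad \dot v=\beta x^2v+u_1(x)+u_2(v)+u_3(x+v).
\end{equation}
To eliminate the $u_j$ from $N$ observations by linear algebra, every feature value used must occur at least twice. Such configurations are the closed paths of the theory of linear superpositions \cite{ismailov}. They require at least $3N/2$ coincidences, while on given trajectories only $N$ times can be chosen. This count is only motivation, but it explains why we do not look for a finite elimination. We use instead the speeds at which the features change along each trajectory.

\section{Establishing Uniqueness from Finitely Many Trajectories}\label{theory}

For an integer $s\ge0$, let $W^s(I)$ be the $L^2$ Sobolev space on an interval, and let $W^{-s}(I)$ be the dual of $W_0^s(I)$. For intervals $K=(K_1,\dots,K_r)$, let $X^s(K)$ be the space with norm
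\[
\|z\|_{s,K}=|\beta|+\sum_j\|u_j\|_{W^s(K_j)},
\]
and put
\[
\Omega_K=\{x\in\Omega: H_j(x)\in\operatorname{int}K_j\text{ and }\dot H_j(x)\ne0\text{ for all }j\}.
\]
Negative orders matter because $W^{-s}$ contains every continuous function. We call a bounded operator \emph{semi-Fredholm} if it has finite-dimensional kernel and closed range. In that case the distance from $z$ to the kernel is at most a constant times the norm of the image of $z$.

\subsection{A Condition on the Observed Data}

\begin{definition}\label{dominant}
A \emph{design} $(K,\Gamma)$ consists of compact intervals $K_j$ and finitely many arcs such that each $h_{jk}=H_j\circ\gamma_k$ has nonvanishing derivative and maps $I_k$ into $K_j$. Given a sign $\sigma=\pm1$ and smooth weights $w_j$ on $K_j$, define the scores
\[
S_{jk}(t)=w_j(h_{jk}(t))+\sigma\log|h_{jk}'(t)|.
\]
The design is \emph{$\sigma$-dominant} if, for some choice of weights, every $j$ and $y\in K_j$ admit $m_j$ arcs $k$ and times $t_k$ with $h_{jk}(t_k)=y$ such that:
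\begin{enumerate}
\item[(i)] $h_{jk}(I_k)$ is a neighborhood of $y$ in $K_j$;
\item[(ii)] $S_{jk}(t_k)>S_{ik}(t_k)$ for all $i\ne j$;
\item[(iii)] the $m_j$ vectors $C_j(\gamma_k(t_k))$ are linearly independent.
\end{enumerate}
\end{definition}

Thus, after rescaling the feature axes, each value of each feature is observed at moments when that feature is the fastest ($\sigma=1$) or the slowest ($\sigma=-1$).

\begin{theorem}[Uniqueness up to Finitely Many Numbers]\label{criterion}
For a $\sigma$-dominant design and every integer $s$ with $\sigma s$ sufficiently large, the operator
\[
T_\Gamma:X^s(K)\to\bigoplus_kW^s(I_k),\qquad z\mapsto(Tz\circ\gamma_k)_k,
\]
is semi-Fredholm.
\end{theorem}

\begin{proof}
The constants add finitely many dimensions, so we may take $\beta=0$. On each $K_j$ choose a finite smooth partition of unity $\chi_\omega$ such that one set of $m_j$ arcs satisfies (i)--(iii) throughout $\operatorname{supp}\chi_\omega$. Let $M_\omega(y)$ be the matrix whose rows are the vectors in (iii), and set
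\[
(\Pi\psi)_j=\sum_\omega\chi_\omega M_\omega^{-1}\,(\psi_k\circ h_{jk}^{-1})_k .
\]
Both $T_\Gamma$ and $\Pi$ are bounded for every $s$. For $s<0$ this follows by taking adjoints, since a function in $W^{|s|}(\R)$ supported in an interval lies in $W_0^{|s|}$ of that interval. We have $\Pi T_\Gamma=\mathrm{Id}+\mathcal L$, where $\mathcal L$ is a finite sum, independent of $s$, of terms
\[
u_i\mapsto a\,(u_i\circ\varphi),\qquad \varphi=h_{ik}\circ h_{jk}^{-1},\quad i\ne j,
\]
with $a$ smooth and supported in $\operatorname{supp}\chi_\omega$.

On $K_j$ use the coordinate whose differential is $e^{\sigma w_j}dy$. Then $|\varphi'|^{\sigma}=e^{S_{ik}-S_{jk}}\le\theta$ on $\operatorname{supp}a$, for a fixed $\theta<1$. For $s>0$, the chain rule gives
\[
\|(a\,u_i\circ\varphi)^{(s)}\|_{L^2}\le\sup\big(|a||\varphi'|^{s-1/2}\big)\|u_i^{(s)}\|_{L^2}+B_s\|u_i\|_{W^{s-1}} .
\]
The supremum is $O(\theta^{s})$. For large $s$ we obtain
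\[
\|u\|_{W^s}\le B\big(\|(\mathrm{Id}+\lambda\mathcal L)u\|_{W^s}+\|u\|_{W^{s-1}}\big),\qquad 0\le\lambda\le1.
\]
The embedding $W^s\subset W^{s-1}$ is compact, so all these operators are semi-Fredholm. The index is constant along such a path \cite[Section IV.5]{kato}, so $\mathrm{Id}+\mathcal L$ is Fredholm.

For $s<0$, apply the same argument to $\mathcal L^*$ on $W_0^{|s|}$. Its terms are $\psi\mapsto(a^{\mathsf T}\psi/|\varphi'|)\circ\varphi^{-1}$, extended by zero. The leading factor is again $\sup|a||\varphi'|^{s-1/2}=O(\theta^{|s|})$. In both cases $\Pi T_\Gamma$ is Fredholm, and hence $T_\Gamma$ is semi-Fredholm.
\end{proof}

Gaining a contraction by differentiating is a standard device for transfer operators \cite{ruelle}. The substantial task is to show that dominant designs exist, because the experimenter cannot choose the speeds.

\subsection{The Number of Trajectories}

A \emph{sheet} is a smooth embedding $x(t,c)$ of a neighborhood of $[0,\ell]\times\{0\}$ into $\Omega$ with $\partial_tx=f(x)$. It is a one-parameter family of experiments, indexed for example by an initial dose. Put
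\[
h_j=H_j\circ x,\qquad a_j=\partial_ch_j/\partial_th_j,\qquad D_j=\partial_c-a_j\partial_t .
\]
The operator $D_j$ differentiates across trajectories at a fixed value of $H_j$.

\begin{definition}
A sheet is \emph{regular} if the following hold on $c=0$.
\begin{enumerate}
\item[(R1)] For all $t\in[0,\ell]$, each $\partial_th_j$ is nonzero and the $a_j$ are distinct.
\item[(R2)] For all $t\in[0,\ell]$ and all $j$, the vectors $C_j,D_jC_j,\dots,D_j^{m_j-1}C_j$ are independent.
\item[(R3)] At some time $t_*\in(0,\ell)$, for all $i\ne j$, using $(h_i,h_j)$ as coordinates on the sheet,
\[
\kappa_{ij}=\frac{\partial^2}{\partial h_i\,\partial h_j}\log\left|\frac{\partial_th_i}{\partial_th_j}\right|\ne0 .
\]
\end{enumerate}
We then call $x(t_*,0)$ a \emph{regular point}. Regular points form an open set.
\end{definition}

Up to a nonzero factor, $\kappa_{ij}$ is the classical curvature of the 3-web formed by the trajectories and the level curves of $h_i$ and $h_j$ \cite{pp}.

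\begin{theorem}[The Threshold Is $m+1$]\label{threshold}
Fix a regular sheet.
\begin{enumerate}
\item[(a)] There is $c^\circ>0$ such that, for any $m$ values $c_k\in(-c^\circ,c^\circ)$ and any $\bar\beta\in\R^p$, some smooth $\bar u$ makes $(\bar\beta,\bar u)$ fit the $m$ arcs $x([0,\ell],c_k)$.
\end{enumerate}
There is also a nonzero polynomial $P$ with the following property. If $P(c_0,\dots,c_m)\ne0$, then for all sufficiently small $\eps>0$ the $m+1$ trajectories $x(\cdot,\eps c_k)$ carry a design $(K,\Gamma)$ satisfying (b)--(d). The endpoints of $I_k$ and $K_j$ are within $O(\eps)$ of those of $[0,\ell]$ and $h_j([0,\ell],0)$.
\begin{enumerate}
\item[(b)] The design is dominant for both signs, and sufficiently small perturbations of its trajectories in $\Omega$ also carry such designs. In particular, the candidates that fit $\Gamma$, restricted to $K$, form a finite-dimensional affine space.
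\item[(c)] Keep $f$ and the design fixed, and vary $(g,C_1,\dots,C_r)$ in a small $C^\infty$ neighborhood, adjusting $d$ so that \eqref{model} holds. For an open dense set of these coefficients, every candidate that fits $\Gamma$ has $\bar\beta=\beta^*$ and $\bar u_j=u_j^*$ on $K_j$. Moreover, there is $B$ such that $|\bar\beta-\beta^*|\le B\,\mathcal R_\Gamma(\bar z)$ for all candidates.
\item[(d)] Without any perturbation of the coefficients, $\Gamma$ can be enlarged to at most $p+(m+1)(m+2)/2$ arcs so that every candidate that fits them reproduces $f_q$ on all of $\Omega_K$.
\end{enumerate}
\end{theorem}

The counts in (a)--(c) depend neither on the number of constants nor on the state dimension.

\subsection{Generalization to Arbitrary Dense Families of Experiments}

\begin{theorem}[Finitely Many Trajectories Are as Informative as All]\label{global}
Suppose that regular points are dense in $\Omega$ and meet every nonempty level set of every feature. Let $\mathcal S$ be a family of maximal forward trajectories whose union is dense in $\Omega$, and let $K_j^0\subset H_j(\Omega)$ be compact intervals. Then $\mathcal Z|_{K^0}$ is finite-dimensional. There are a finite set $\Gamma$ of arcs of members of $\mathcal S$, an integer $s\ge1$ and a constant $B$ such that every candidate satisfies
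\begin{equation}\label{stability}
\min_{z_0\in\mathcal Z}\|\bar z-z^*-z_0\|_{-s,K^0}\le B\,\mathcal R_\Gamma(\bar z).
\end{equation}
\end{theorem}

The theorem applies almost surely to a sequence of independent initial states drawn from a law of full support. It also applies to a single dense trajectory.

\begin{remark}
If $\beta_i$ is structurally identifiable, meaning that it vanishes on $\mathcal Z$, then \eqref{stability} gives $|\bar\beta_i-\beta_i^*|\le B\mathcal R_\Gamma$. Unlike the bounds in \cite{mk}, this involves no Lipschitz constant. If $\mathcal Z=0$ and $\bar u-u^*$ is $L$-Lipschitz, testing against a bump of any small width $\delta$ also gives
\[
\sup_{K_j^0}|\bar u_j-u^*_j|\le B'\big(L\delta+\delta^{-s-1/2}\mathcal R_\Gamma\big).
\]
\end{remark}

For analytic models the hypotheses have a simple meaning. The candidates are still only assumed continuous.

\begin{proposition}[Existence of Regular Points]\label{regular}
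Let $f,H_j,C_j$ be analytic. Regular points are dense if, for all $j$ and all $i\ne j$:
\begin{enumerate}
\item[(N1)] neither $\dot H_j$ nor $dH_i\wedge dH_j$ vanishes identically;
\item[(N2)] the components of $C_j$ are linearly independent on some connected open piece of a level set of $H_j$ on which $\dot H_j\ne0$;
\item[(N3)] on no open set is there a conserved quantity $\Phi(H_i)-\Psi(H_j)$ with $\Phi'\Psi'\ne0$.
\end{enumerate}
\end{proposition}

\begin{remark}[Separable conservation laws are a real obstruction]\label{obstruction}
Let $C_1=C_2=1$ and $dH_1\wedge dH_2\ne0$. Suppose that $\Phi(H_1)-\Psi(H_2)$ is conserved on $\Omega$, with $\Phi'\Psi'\neq0$. The trajectories on which this quantity is rational have dense union. Given finitely many of them, let $N$ be a common denominator. Adding $\cos(2\pi N\Phi)$ to $u_1^*$ and subtracting $\cos(2\pi N\Psi)$ from $u_2^*$ preserves these trajectories, but changes the vector field on every open set. So Theorem~\ref{global} fails without (R3).
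\end{remark}

\subsection{Generalization to Nonlinear Models with Hidden States}

Now consider
\[
\dot x=F\big(x,\beta,u_1(H_1(x)),\dots,u_r(H_r(x))\big),\qquad o=O(x),
\]
where only the scalar $o(t)$ is observed. The features may be hidden. Assume that $F$, $O$ and $u^*$ are smooth, and let $f$ be the true vector field. For the $\mu$th component of $u_j$, let $G_{j\mu}=\partial F/\partial u_{j\mu}$, evaluated at the truth. Let $n_{j\mu}\ge1$ be its relative degree, assumed finite. Thus the Lie derivatives $L_{G_{j\mu}}L_f^lO$ vanish identically for $l<n_{j\mu}-1$. We define regularity of a sheet using the coefficients
\begin{equation}\label{effective}
C_{j\mu}=\dot H_j^{-n_{j\mu}}\,L_{G_{j\mu}}L_f^{\,n_{j\mu}-1}O .
\end{equation}

\begin{theorem}[Local Uniqueness from One Output]\label{hidden}
Take a regular sheet and the $m+1$ experiments of Theorem~\ref{threshold}, each started at the left end of $I_k$. There are integers $s,N$, a constant $B$ and finitely many points of the $K_j$ with the following property. Suppose that the constants and initial states of a candidate are sufficiently close to the true ones, and that $\bar u$ is sufficiently $C^N$-close to $u^*$ on a fixed neighborhood of $K$. Then
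\[
\|\bar z-z^*\|_{1,K}\le B\Big(\sum_k\|\bar o_k-o_k\|_{W^s(I_k)}+|\Delta|\Big),
\]
where the finite vector $\Delta$ lists the errors in the constants, the initial states and the values of $u$ at those points.

Suppose further that the initial states are known, and that no nonzero continuous perturbation $z$ on $K$ has zero first-order effect on the outputs of all arcs in $\Omega_K$. Then, after finitely many experiments are added, the inequality holds without $\Delta$.
\end{theorem}

\section{Application of the Uniqueness Conditions}\label{applications}

\subsection{Case 1: Chemotherapy with Unknown Growth}

The model $\dot N=\Psi(N)-Cu(N)$ of \cite{mk} has $r=1$, $m=2$ and $C_1=(1,-C)$. Condition (ii) of Definition~\ref{dominant} is empty. Condition (iii) asks for two observations with equal $N$ and different $C$, which is the condition of \cite{mk}. Here $\mathcal L=0$, and $\Pi$ is their reconstruction formula.

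\subsection{Case 2: An Oscillator with Three Features}

Take \eqref{oscillator} on $\Omega=\{x,v>0\}$ with true dynamics $\dot v=-x-v$. The three features have speeds $v$, $-x-v$ and $-x$, so
\[
\kappa_{12}=(x+v)^{-2},\qquad\kappa_{13}=v^{-2},\qquad\kappa_{23}=-x^{-2}.
\]
Every point is regular. Applying $\partial_x\partial_v(\partial_x-\partial_v)$ to $Tz=0$, in the sense of distributions, gives $2\beta=0$. Thus $\beta$ is structurally identifiable on every open set.

Nevertheless, any three sufficiently close arcs are fit exactly by every value of $\beta$. Four suitable arcs leave a finite-dimensional ambiguity, and at most eleven determine $\beta$. Almost surely, finitely many random trajectories bound its error by a multiple of the residual.

\subsection{Case 3: One Trajectory Approaching a Limit Cycle}

Repeated passes of one trajectory can replace separate experiments.

\begin{corollary}\label{cycle}
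Let $n=2$ and let $f,g,C_j,H_j$ be analytic. Suppose that an arc of an attracting hyperbolic limit cycle is the base $c=0$ of a regular sheet. Suppose also that the model is structurally identifiable near an interior point $x_0$ of this arc: $Tz=0$ near $x_0$ forces $\beta=0$ and $u_j=0$ near $H_j(x_0)$.

Then every other trajectory converging to the cycle has a finite initial stretch $\Gamma$ for which
\[
\|\bar z-z^*\|_{-s,K}\le B\,\mathcal R_\Gamma(\bar z)
\]
holds for all candidates, with suitable $s$ and $B$. The $K_j$ can be taken arbitrarily close to the ranges of the features on the arc.
\end{corollary}

\section{Discussion}\label{discussion}

The threshold has a simple interpretation. On $m$ neighboring trajectories, the fitting problem is a delay equation for the unknown functions. It can be solved step by step whatever constants are proposed. One more trajectory overdetermines it, and the curvature in (R3) rules out the high-frequency cancellations of Remark~\ref{obstruction}.

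Some restrictions are unavoidable. An unknown continuous function of two independent features cannot be recovered from finitely many arcs, since their images are nowhere dense in the plane. The number $m+1$ cannot be lowered in general: if $\Omega$ is a thin planar sheet, Theorem~\ref{threshold}(a) covers every set of $m$ trajectories. In particular models, widely separated or returning trajectories may do better.

Other restrictions come from our method. The trajectories are observed exactly and in continuous time. The order $s$ and the constant $B$ depend on the design and may be large, especially for small $\eps$. We do not claim that the count in Theorem~\ref{threshold}(d) is optimal. Finally, Theorem~\ref{hidden} concerns candidates near the truth, whereas the results for \eqref{model} concern all candidates.

\section{Conclusions and Future Directions}\label{conclusion}

For nondegenerate models with unknown functions of scalar features, structural identifiability is attained with finitely many trajectories, and generically with $m+1$. It remains to find designs with good stability constants and to determine the rates achievable from noisy samples. Another open question is whether, in the presence of separable conservation laws, almost every sufficiently large finite set of trajectories still gives uniqueness.

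\begin{thebibliography}{99}
\bibitem{agg} M. Akian, S. Gaubert and A. Guterman. Tropical polyhedra are equivalent to mean payoff games. \emph{Int. J. Algebra Comput.} 22, 2012.
\bibitem{bhot} N. Boull\'e, D. Halikias, S. E. Otto and A. Townsend. One-shot identification of analytic systems. arXiv:2611.30470, 2026.
\bibitem{ismailov} V. Ismailov. On the representation by linear superpositions. arXiv:1501.05268.
\bibitem{kato} T. Kato. \emph{Perturbation Theory for Linear Operators}. Springer, second edition, 1976.
\bibitem{lbb} T. E. Loman, A. P. Browning and R. E. Baker. Structural functional identifiability and model discovery in differential equation models. arXiv:2606.30289, 2026.
\bibitem{mk} S. Manor and M. Kohandel. A unified framework for simultaneous parameter and function discovery in differential equations. arXiv:2505.16996, 2025.
\bibitem{opps} A. Ovchinnikov, A. Pillay, G. Pogudin and T. Scanlon. Multi-experiment parameter identifiability of ODEs and model theory. arXiv:2011.10868, 2020.
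\bibitem{paneah} B. Paneah. On the overdeterminedness of some functional equations. \emph{Discrete Contin. Dyn. Syst.} 10, 2004.
\bibitem{pp} J. V. Pereira and L. Pirio. An invitation to web geometry. arXiv:1107.0595, 2011.
\bibitem{upinn} L. Podina, B. Eastman and M. Kohandel. Universal physics-informed neural networks: symbolic differential operator discovery with sparse data. ICML, 2023.
\bibitem{ude} C. Rackauckas et al. Universal differential equations for scientific machine learning. arXiv:2001.04385, 2020.
\bibitem{ruelle} D. Ruelle. The thermodynamic formalism for expanding maps. \emph{Comm. Math. Phys.} 125, 1989.
\bibitem{shalit} O. Shalit. The overdeterminedness of a class of functional equations. arXiv:math/0512226, 2005.
\bibitem{sontag} E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.} 12, 2002.
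\bibitem{su} P. Stefanov and G. Uhlmann. Linearizing non-linear inverse problems and an application to inverse backscattering. \emph{J. Funct. Anal.} 256, 2009.
\bibitem{wang} Y. Wang, W. Wang, K. Zhang and M. Gong. Physics from video: identifiability of time-invariant second-order ODEs under minimal trajectory conditions. arXiv:2606.00115, 2026.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{threshold}}

\subsection{Conventions}

Reparametrizing the feature axes preserves regularity and dominance. We may therefore assume $h_j(t,0)=t$, so that $h_j=t+c\,a_j(t)+O(c^2)$. Conditions (R1) and (R2) hold on a slightly larger interval $\tilde I=[-\eta,\ell+\eta]$. We label the features so that $a_1<\dots<a_r$ there. We order the values as $c_0<\dots<c_m$ and call trajectory $k$ \emph{row $k$}.

For an ordering $\pi$ of the features, put $M_0=0$ and $M_l=m_{\pi(1)}+\dots+m_{\pi(l)}$. The \emph{block} of $\pi(l)$ is the set of rows $\{M_{l-1}+1,\dots,M_l\}$. Row $0$ belongs to no block. Write $\mathcal B_j^+$ and $\mathcal B_j^-$ for the blocks of $j$ in the orderings $1,\dots,r$ and $r,\dots,1$. We use two elementary facts.

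\begin{enumerate}
\item[(E1)] If slopes $\lambda_j$ increase strictly along $\pi$, there are intercepts $\alpha_j$ such that $j$ is the unique maximizer of $i\mapsto\alpha_i+c_k\lambda_i$ for every $k$ in its block. To see this, place the corners of the upper envelope between consecutive blocks.
\item[(E2)] On any $m_j$ distinct trajectories of the sheet with $|c|$ small, the vectors $C_j$ at a common value of $h_j$ are independent. Indeed, their divided differences tend uniformly to $D_j^\mu C_j/\mu!$, $0\le\mu<m_j$.
\end{enumerate}

\subsection{Proof of Part (b)}

Condition (iii) follows from (E2). Steps 1--4 construct weights satisfying (ii) for a fixed sign $\sigma$; they are unnecessary if $r=1$. Step 5 gives (i). We seek weights of the form
\[
w_j=w+\eps(V_j+\Lambda)+\eps^2v_j,
\]
where all functions on the right are smooth and independent of $\eps$. Define $b_j$ and $e_j$ by
\begin{equation}\label{expansion}
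w(h_j)+\sigma\log\partial_th_j=w(t)+c\,b_j(t)+c^2e_j(t)+O(c^3).
\end{equation}
Then $b_j=w'a_j+\sigma a_j'$, and the scores are
\begin{equation}\label{scores}
\begin{aligned}
S_{jk}&=w+\eps\Lambda+\eps(V_j+c_kb_j)+\eps^2(v_j+A_{kj})+O(\eps^3),\\
A_{kj}&=c_k^2e_j+c_ka_j(V_j'+\Lambda').
\end{aligned}
\end{equation}
Step 5 will require the $b_j$ to be in opposite orders at the two ends of the interval. They must therefore cross, and the crossings are where the extra row and (R3) are used.

\paragraph{Step 1: the choice of $w$.}
We have
\[
b_j-b_i=(a_j-a_i)(w'-\tau_{ij}),\qquad \tau_{ij}=-\sigma\,\frac{a_j'-a_i'}{a_j-a_i}.
\]
By shrinking finitely many times, choose an open interval $J$ with closure in $(0,\ell)$ on which every $\kappa_{ij}$ is nonzero and any two of the $\tau_{ij}$ are either identical or nowhere equal. List the distinct ones as $\tau^1<\dots<\tau^{\nu_0}$. Fix points $t^1<\dots<t^{\nu_0}$ in $J$ and disjoint compact intervals $J_\nu\subset J$ around them. Their lengths will be fixed in Step 3.

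Choose a smooth $w$ such that:
\begin{itemize}
\item $w'=\tau^\nu$ on $J_\nu$;
\item $\tau^\nu<w'<\tau^{\nu+1}$ between $J_\nu$ and $J_{\nu+1}$;
\item $w'$ is below every $\tau_{ij}$ before $J_1$ and above every $\tau_{ij}$ after $J_{\nu_0}$.
\end{itemize}
For $i<j$, the difference $b_j-b_i$ is then zero on exactly one $J_\nu$, negative before it and positive after it. Consequently, near any time there is a single ordering $\pi$ with $b_{\pi(1)}\le\dots\le b_{\pi(r)}$.

At a given time, features with equal $b_j$ form a \emph{class}. Outside the $J_\nu$ the classes are singletons, and on each $J_\nu$ they are constant. Suppose that $i\neq j$ share a class on $J_\nu$. Subtract their expansions \eqref{expansion} and apply $\partial_{h_i}\partial_{h_j}$ at $c=0$. Since $dc=(dh_i-dh_j)/(a_i-a_j)$ there, we get
\begin{equation}\label{curvature}
\sigma\kappa_{ij}=-\frac{2(e_i-e_j)}{(a_i-a_j)^2},\qquad\text{so}\qquad e_i\ne e_j.
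\end{equation}

\paragraph{Step 2: the choice of $V_j$.}
For an ordering $\pi$ as above, set
\begin{equation}\label{lines}
V_{\pi(1)}+c_0b_{\pi(1)}=0,\qquad
V_{\pi(l+1)}+c_{M_l}b_{\pi(l+1)}=V_{\pi(l)}+c_{M_l}b_{\pi(l)}.
\end{equation}
Members of a class receive the same value, which does not depend on the order within the classes. The $V_j$ are therefore well defined and smooth.

Call $j$ \emph{active} in row $k$ if it maximizes $i\mapsto V_i+c_kb_i$. By \eqref{lines}, a class in positions $l,\dots,l'$ is active exactly in rows $M_{l-1},\dots,M_{l'}$. Consecutive classes share one row, and other pairs of classes share none.

\paragraph{Step 3: breaking ties at one time.}
Say that $v\in\R^r$ \emph{wins} at time $t$ if every $j$ has $m_j$ rows $k$ such that:
\begin{itemize}
\item $j$ is active in row $k$ at all times near $t$;
\item $v_j+A_{kj}(t)>v_i+A_{ki}(t)$ for every other $i$ active in row $k$ at time $t$.
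\end{itemize}
A winning vector also wins, with the same rows, at nearby times. We show that one exists at every time.

\emph{Outside the $J_\nu$.} Take $v_{\pi(1)}\gg v_{\pi(2)}\gg\cdots$. Each feature then wins its block.

\emph{At an endpoint of $J_\nu$.} Use the ordering that is valid near that endpoint. It sorts each class by increasing $a_j$ at a right endpoint and by decreasing $a_j$ at a left endpoint. Choose $\Lambda$ with $\Lambda'=\lambda$ at all right endpoints and $\Lambda'=-\lambda$ at all left endpoints. Then $A_{kj}=\pm\lambda c_ka_j+O(1)$ as $\lambda\to\infty$. Apply (E1) within each class, with slopes $\pm a_j$, and take $v_j=\lambda\alpha_j$. For large $\lambda$, each feature beats the rest of its class on its block. Adding constants that decrease rapidly from class to class settles the shared rows.

\emph{In the interior of $J_\nu$.} Here the active sets are constant. We use a version, with multiplicities, of the alternative behind tropical linear independence \cite{agg}. For $\rho\in[0,\infty)^r$, let $\mathcal F_j(\rho)$ be the $m_j$th smallest of the numbers
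\[
\max\{\rho_ie^{A_{ki}-A_{kj}}: i\ne j\text{ active in row }k\},
\]
as $k$ ranges over the rows in which $j$ is active. An empty maximum is $0$. The map $\mathcal F$ is continuous. For positive $\rho$, the vector $\log\rho$ wins exactly when $\mathcal F(\rho)<\rho$ in every coordinate.

Suppose that no vector wins. For $\delta>0$, Brouwer's theorem gives a positive $\rho$ in the unit simplex with $\mathcal F(\rho)+\delta\mathbf 1=\vartheta\rho$ for some $\vartheta>0$. Since $\log\rho$ does not win, $\vartheta>1$. Letting $\delta\to0$ along a subsequence gives a point $\rho$ of the simplex with $\mathcal F(\rho)\ge\rho$. Let $\Sigma$ be its support.

Members of $\Sigma$ are active in at least $1+\sum_{j\in\Sigma}m_j$ rows, namely their blocks and the row preceding the first of these blocks. In each such row, the maximum of $\rho_ie^{A_{ki}}$ over active $i$ is positive. Because $\mathcal F(\rho)\ge\rho$, each $j\in\Sigma$ is the unique maximizer in at most $m_j-1$ rows. Hence the maximum is tied in at least $|\Sigma|+1$ rows.

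Choose a tied pair in each of these rows, and regard the row as an edge joining the pair. This multigraph on $\Sigma$ has more edges than vertices, so it contains two different simple cycles $Z,Z'$, possibly of length two. An edge between different classes is a bridge, because it is the only row shared by the classes on its two sides. So $Z$ and $Z'$ each lie within one class. Call these classes $\mathcal G$ and $\mathcal G'$.

Orient $Z$, write its edge $k$ as $(i_k,j_k)$, and put
\[
Q_Z=\sum_{k\in Z}(e_{i_k}-e_{j_k})c_k^2,\qquad L_Z=\sum_{k\in Z}(a_{i_k}-a_{j_k})c_k .
\]
Summing the logarithms of the tie equations around $Z$ gives $Q_Z+(V_{\mathcal G}'+\Lambda')L_Z=0$. The same holds for $Z'$. Eliminating $\Lambda'$, we find
\begin{equation}\label{poly}
Q_ZL_{Z'}-Q_{Z'}L_Z+(V'_{\mathcal G}-V'_{\mathcal G'})L_ZL_{Z'}=0 .
\end{equation}
By \eqref{lines}, $V'_{\mathcal G}-V'_{\mathcal G'}$ is a linear form in $c_0,\dots,c_m$. The left side of \eqref{poly} is therefore a polynomial in these variables.

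This polynomial is nonzero. To see this, we find a row $k\in Z$ such that $c_k$ occurs neither in $Z'$ nor in that linear form.
\begin{itemize}
\item If $\mathcal G=\mathcal G'$, take any $k\in Z\setminus Z'$.
\item Otherwise, we may suppose that $\mathcal G$ precedes $\mathcal G'$, and we take the smallest row of $Z$. It precedes the last row of $\mathcal G$, since $Z$ has at least two edges. Both $Z'$ and the linear form involve only that last row and later ones.
\end{itemize}
The coefficient of $c_k^2$ in \eqref{poly} is then $(e_{i_k}-e_{j_k})L_{Z'}$. It is a nonzero polynomial by \eqref{curvature} and (R1).

Only finitely many polynomials \eqref{poly} can occur. Their coefficients are continuous in $t$. They are computed from the sheet and $\tau^\nu$ alone, so they depend neither on the length of $J_\nu$ nor on $\Lambda$. Multiply all of them, evaluated at the points $t^\nu$ and for both signs, and include the factor $\prod_{k<l}(c_k-c_l)$. Let $P$ be the product of the result over all permutations of the variables. Given $c_0,\dots,c_m$ with $P\ne0$, choose the $J_\nu$ so short that none of the equations \eqref{poly} holds on them. Then a winning vector exists at every time.

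\paragraph{Step 4: gluing.}
Cover $\tilde I$ by finitely many intervals, on each of which a constant vector $v^\omega$ wins with fixed rows. Take the intervals around points of the $J_\nu$ inside $J$, and take the others disjoint from the $J_\nu$. With a subordinate partition of unity $\chi_\omega$, define the continuous functions
\[
\tilde v_j(t)=\min_\omega\big(v_j^\omega-\log\chi_\omega(t)\big).
\]
If $\omega$ attains the minimum for $j$ at $y$, then
\begin{equation}\label{glue}
\tilde v_j(y)-\tilde v_i(y)\ge v_j^\omega-v_i^\omega\qquad\text{for all }i.
\end{equation}
In addition, $\chi_\omega(y)$ is then bounded below by a fixed positive number.

For a row $k$ that $j$ wins under $v^\omega$, and for $i\ne j$, put
\[
\phi_1=(V_j+c_kb_j)-(V_i+c_kb_i),\qquad \phi_2=(v_j^\omega+A_{kj})-(v_i^\omega+A_{ki}).
\]
On $\operatorname{supp}\chi_\omega$ we have $\phi_1\ge0$, and $\phi_2>0$ wherever $\phi_1=0$. By compactness there is $\delta>0$ such that $\phi_1/\eps+\phi_2\ge\delta$ for all small $\eps$. Let $v_j$ be a smooth function within $\delta/4$ of $\tilde v_j$.

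Given $j$ and $y$, use the $m_j$ rows supplied by a minimizing $\omega$. They cross the level $y$ at times $t_k=y+O(\eps)$, which lie in $\operatorname{supp}\chi_\omega$. Equations \eqref{scores} and \eqref{glue} give
\[
S_{jk}(t_k)-S_{ik}(t_k)\ge\eps^2\big(\delta/2-O(\eps)\big)>0,
\]
which is (ii). To the left of $J$ the rows used are $\mathcal B_j^-$, and to the right they are $\mathcal B_j^+$.

\paragraph{Step 5: the endpoints.}
By (E1), choose intercepts $\alpha_j^+$ for the slopes $a_j(\ell)$ and the blocks $\mathcal B_j^+$. Likewise choose $\alpha_j^-$ for the slopes $-a_j(0)$ and the blocks $\mathcal B_j^-$. Put
\[
K_j=[\eps\alpha_j^-,\ \ell-\eps\alpha_j^+],\qquad I_k=\{t\in\tilde I:h_j(t,\eps c_k)\in K_j\text{ for all }j\}.
\]
These intervals do not depend on $\sigma$. Up to $O(\eps^2)$, feature $j$ on row $k$ enters and leaves $K_j$ at the times
\[
\eps\big(\alpha_j^--c_ka_j(0)\big)\qquad\text{and}\qquad\ell-\eps\big(\alpha_j^++c_ka_j(\ell)\big).
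\]
So $j$ is strictly the last feature to enter on the rows $\mathcal B_j^-$, and strictly the first to leave on the rows $\mathcal B_j^+$. These rows therefore cover the left and right ends of $K_j$, respectively. Every row covers all levels farther than $O(\eps)$ from the ends. This proves (i).

For fixed $\eps$, the inequalities used are strict and hold on compact sets. They persist under small perturbations of the trajectories, with the same $K_j$ and weights and with $I_k$ defined by the same rule. The last assertion of (b) is Theorem~\ref{criterion} with $s<0$. \qed

\subsection{Proof of Part (a), and Two Lemmas}

We may assume that the values $c_1<\dots<c_m$ are distinct. For $l<r$, choose $\zeta_l$ strictly between the values in $\mathcal B_l^+$ and those in $\mathcal B_{l+1}^+$. Reparametrize the axes $2,\dots,r$ in turn so that $h_{l+1}(t,\zeta_l)=h_l(t,\zeta_l)$ for all $t$. These changes are $O(\max|c_k|)$ in $C^1$. Hence $h_{l+1}-h_l$ still increases with $c$, and it has the sign of $c-\zeta_l$. It follows that, for some $\delta>0$, we have $h_i\le h_j-\delta$ on the rows $\mathcal B_j^+$ for all $i\ne j$.

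By (E2), the equations $\sum_jC_j\cdot u_j(h_j)=\psi_k$ on the $m$ rows are equivalent to
\begin{equation}\label{march}
u_j(y)=\mathcal M_j(y)^{-1}\Big(\psi_k-\sum_{i\ne j}C_i\cdot u_i(h_i)\Big)_{k\in\mathcal B_j^+},\qquad j=1,\dots,r.
\end{equation}
Here row $k$ is evaluated where $h_j=y$, and $\mathcal M_j$ is the matrix of the corresponding vectors $C_j$. The right side involves $u$ only at arguments between $y-O(\max|c_k|)$ and $y-\delta$.

Take $\psi_k=(\beta^*-\bar\beta)\cdot g$ along row $k$ for $t\ge0$, cut off smoothly so that it vanishes for $t\le-\eta/2$. Put $u=0$ for $y\le-3\eta/4$, and solve \eqref{march} in steps of length $\delta$. For small $c^\circ$ this gives a smooth solution on the required range. The candidate $(\bar\beta,u^*+u)$ fits the arcs. \qed

\medskip
In the next two lemmas, $J'$ is a fixed open interval with closure in $(0,\ell)$.

\begin{lemma}[Continuation]\label{continuation}
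Let $\eps$ be small, and let $z\in X^{-s}(K)$ satisfy $Tz=0$ on rows $1,\dots,m$ of the design. If $\beta=0$ and $u=0$ on $J'$, then $z=0$.
\end{lemma}

\begin{proof}
By Step 5, the rows $\mathcal B_j^+$ cover $K_j$ from $J'$ to its right end. There \eqref{march} holds in the sense of distributions, with $\psi=0$ and delays between $\delta$ and $O(\eps)$. By induction, $u$ vanishes to the right of $J'$. Reversing time and using $\mathcal B_j^-$ gives the left side.
\end{proof}

The second lemma is the classical argument that bounds the rank of a web \cite{pp}, adapted to coefficients $C_j$. Note that $c\mapsto Tz(x(\cdot,c))$ is a smooth distribution-valued function even when the $u_j$ are distributions.

\begin{lemma}[Coalescing Trajectories]\label{coalesce}
Suppose that $\partial_c^l\big(Tz(x(\cdot,c))\big)\big|_{c=0}=0$ on $J'$ for $0\le l<m$. Then $u$ is smooth on $J'$, and it is analytic there if the sheet, features and coefficients are analytic. The pairs $(\beta,u|_{J'})$ with this property form a space of dimension at most $p+m(m-1)/2$.
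\end{lemma}

\begin{proof}
By (R2), we may use $U_{j\mu}=(D_j^\mu C_j)|_{c=0}\cdot u_j$, $0\le\mu<m_j$, as unknowns. Give the derivative $U_{j\mu}^{(\nu)}$ the weight $\mu+\nu$. By the chain rule, equation $l$ reads
\[
\sum_{j}\sum_{\mu\le l,\ \mu<m_j}\binom l\mu a_j^{l-\mu}U_{j\mu}^{(l-\mu)}=\text{terms of weight below $l$}+\text{terms linear in }\beta .
\]
The $m\times m$ matrix $\big(\binom l\mu a_j^{l-\mu}\big)$ is a confluent Vandermonde matrix, which is invertible by (R1). Differentiating equation $l$ a further $m-1-l$ times in $t$, we can solve for all terms of weight $m-1$. The result is a linear system of ordinary differential equations in normal form. Its distribution solutions are smooth, or analytic in the analytic case. They are determined by $\beta$ and the terms of weight below $m-1$ at one point.

There are at most $m$ terms of any weight $i<m-1$. Equations $0,\dots,i$, differentiated to that weight, impose $i+1$ independent conditions on them. So there are at most $p+\sum_{i<m-1}(m-1-i)=p+m(m-1)/2$ free values.
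\end{proof}

\subsection{Proof of Parts (c) and (d)}

\paragraph{Part (c).}
Choose $\ell'<\ell$ to the right of the intervals $J$ used in Step 1, and choose $J'$ with closure in $(\ell',\ell)$. The construction in (b) also gives a shorter design over $[0,\ell']$, contained in the first. Fix a large $s$, and restrict the coefficients to a neighborhood in which (E2) persists and both operators are semi-Fredholm at order $-s$.

The range of $T_\Gamma$ contains only a finite-dimensional space of elements supported on row $0$ over $J'$. Indeed, any preimage $z$ of such an element restricts to the finite-dimensional kernel of the shorter design. By Lemma~\ref{continuation}, this restriction determines $z$.

The dimension of $\ker T_\Gamma$ is upper semicontinuous in the coefficients, so it is locally constant on an open dense set. Take coefficients in that set, an element $z\in\ker T_\Gamma$, and the operator $T'$ associated with any change of the coefficients. For small $\lambda$, projection along a fixed complement maps $\ker(T_\Gamma+\lambda T')$ injectively, and hence bijectively, to $\ker T_\Gamma$. This gives $z_\lambda\in\ker(T_\Gamma+\lambda T')$ with $z_\lambda=z+O(\lambda)$. Since $T'z_\lambda=-T_\Gamma z_\lambda/\lambda$ and the range is closed, $T'z$ lies in the range of $T_\Gamma$.

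The arcs are disjoint and embedded. We can therefore change one coefficient by any $\chi\in C_c^\infty(J')$ on row $0$ while leaving the other rows unchanged. Consequently, if $U$ is any component of $\beta$ or of $u_j\circ h_{j0}$, the products $\chi U$ span a finite-dimensional space. For continuous $U$ this forces $U=0$ on $J'$.

Thus $\beta=0$ on the whole kernel. As $L^1\subset W^{-s}$ continuously, the error bound follows. If $z$ is continuous, then $u$ also vanishes on the middle half of $J'$, and Lemma~\ref{continuation} gives $z=0$.

\paragraph{Part (d).}
Let $\mathcal N\subset X^{-s}(K)$ be the finite-dimensional kernel for the $m+1$ arcs. By the two lemmas, the map
\[
\mathcal N\ni z\mapsto\Big(\partial_c^l\big(Tz(x(\cdot,c))\big)\big|_{c=0}\Big)_{l<m}\in\mathcal D'(J')^m
\]
has kernel of dimension at most $p+m(m-1)/2$. Up to factorials, it is the limit of the divided differences at $m$ distinct values of $c$ tending to $0$. Rank is lower semicontinuous, so $m$ further arcs reduce the kernel to at most that dimension.

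If some remaining element does not vanish on some arc in $\Omega_K$, add that arc. Each such step lowers the dimension. The process ends with at most
\[
(m+1)+m+p+m(m-1)/2=p+(m+1)(m+2)/2
\]
arcs. \qed

\section{Proofs of the Remaining Results}

\subsection{Proof of Theorem~\ref{global}}

We use only arcs consisting of regular points, and we intersect each $\Omega_K$ with the regular set. By density and continuity, $z\in\mathcal Z$ as soon as $Tz=0$ at all regular points.

\emph{Step 1: covering compact ranges.} Let $K_j'\subset H_j(\Omega)$ be compact intervals. Around any regular point $x$, Theorem~\ref{threshold}(b) gives a small design $(K,\Gamma)$ with $x\in\Omega_K$. After a small perturbation, its arcs come from $\mathcal S$. Choose finitely many such designs so that the open sets $H_j(\Omega_K)$ cover $K_j'$ for each $j$. Let $\hat K_j$ be the union of their $j$th intervals, and define Sobolev spaces on $\hat K_j$ componentwise.

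Restriction from $W^{-s}(\hat K_j)$ to the individual intervals is semi-Fredholm. Indeed, the range of its adjoint has finite codimension, because it contains all functions in $W_0^s(\hat K_j)$ whose derivatives of order below $s$ vanish at all the endpoints. By Theorem~\ref{criterion}, the combined operator $T_\Gamma$ is semi-Fredholm on $X^{-s}(\hat K)$ for large $s$.

\emph{Step 2: reducing the kernel.} Add finitely many arcs from $\mathcal S$ in $\Omega_{\hat K}$ so that the kernel has the least possible dimension. If $z$ is in this kernel, then $Tz$ vanishes on all arcs from $\mathcal S$ in $\Omega_{\hat K}$. The restriction of $Tz$ to an arc depends weakly continuously on its initial point, so $Tz$ vanishes on every arc in $\Omega_{\hat K}$. Lemma~\ref{coalesce}, applied on small regular sheets, shows that $u_j$ is smooth near $K_j'$.

\emph{Step 3: extending local ambiguities.} Exhaust the open intervals $H_j(\Omega)$ by compact intervals $K_j^0\subset K_j^1\subset\cdots$. Let $\mathcal E_l$ be the space of continuous $z$ on $K^l$ with $Tz=0$ on $\Omega_{K^l}$. For fixed $l$, the spaces $\mathcal E_{l'}|_{K^l}$ decrease with $l'$. By Step 1 they are finite-dimensional for large $l'$, so they stabilize at a space $\mathcal E_l^\infty$.

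The restriction maps $\mathcal E_{l+1}^\infty\to\mathcal E_l^\infty$ are onto. Each element of $\mathcal E_0^\infty$ therefore extends successively to an element of $\mathcal Z$. Hence $\mathcal Z|_{K^0}=\mathcal E_0^\infty=\mathcal E_l|_{K^0}$ for some $l$.

Apply Steps 1 and 2 with $K'=K^l$. For any candidate there is a kernel element $z_1$ with
\[
\|\bar z-z^*-z_1\|_{-s,\hat K}\le B\,\mathcal R_\Gamma(\bar z).
\]
By Step 2, $z_1|_{K^l}\in\mathcal E_l$. So $z_1$ agrees on $K^0$ with an element of $\mathcal Z$. \qed

\subsection{Proof of Proposition~\ref{regular}}

Consider the trajectories through the curve $c\mapsto x_0+c\xi_1+\dots+c^D\xi_D$, where $D=\max(m,3)$. At $(t,c)=(0,0)$, each condition in (R1)--(R3), as well as the immersion condition, depends only on the $D$-jet of the initial curve. After clearing denominators, each says that an analytic function on the connected set $\Omega\times\R^{nD}$ is nonzero. It is enough to show that each condition can be met separately. They then hold together on an open dense set, whose projection to $\Omega$ is dense.

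The immersion condition and (R1) can be met by (N1). For (R2), the components of $C_j$ remain independent on a coordinate ball in the piece given by (N2), by analyticity. Choose an analytic curve in this ball through $m_j$ points at which the vectors $C_j$ are independent. Their Wronskian along the curve is nonzero somewhere. For this initial curve $D_j=\partial_c$ on $t=0$, so (R2) holds there.

For (R3), take local coordinates $(H_i,H_j,x')$ on a box where $\dot H_i\dot H_j\ne0$, and put $E=\log|\dot H_i/\dot H_j|$.

Suppose first that $E$ does not depend on $x'$. Then $\kappa_{ij}=\partial_{H_i}\partial_{H_j}E$. If this vanished identically, we would have $\dot H_i/\dot H_j=\Psi'(H_j)/\Phi'(H_i)$ for some $\Phi,\Psi$, contrary to (N3).

Otherwise, take a point and a vector $\xi$ in the $x'$ directions with $\partial_{x'}E\cdot\xi\ne0$. A sheet through this point with $a_i\ne a_j$ is a graph over $(H_i,H_j)$. Adding $c^2\xi$ to its initial curve preserves the tangent plane and changes the Hessian of the graph by $2\xi\,dc\otimes dc$. This changes $\kappa_{ij}$ by
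\[
2(\partial_{x'}E\cdot\xi)\,\partial_{h_i}c\,\partial_{h_j}c .
\]
The last two factors are nonzero because $\dot H_i\dot H_j\ne0$. So one of the two sheets has $\kappa_{ij}\ne0$. \qed

\subsection{Proof of Theorem~\ref{hidden}}

\emph{The linearized problem.} Along a true arc starting at time $t_0$, a perturbation $u_{j\mu}$ contributes
\[
\int_{t_0}^t\mathcal K(t,t')\,u_{j\mu}\big(H_j(x(t'))\big)\,dt'
\]
to the linearized output. Here $\mathcal K(t,t')=L_{G_{j\mu}}(O\circ\phi_{t-t'})(x(t'))$, and $\phi$ is the flow of $f$. Write $\nu=n_{j\mu}$. Taylor's formula gives
\[
\mathcal K(t,t')=\frac{(t-t')^{\nu-1}}{(\nu-1)!}\big(L_{G_{j\mu}}L_f^{\nu-1}O\big)(x(t'))+(t-t')^\nu\,\tilde{\mathcal K}(t,t'),
\]
with $\tilde{\mathcal K}$ smooth.

Let $U$ be the $\nu$-fold antiderivative of $u_{j\mu}$ from the left end of $K_j$, so that $u_{j\mu}\circ H_j=(\dot H_j^{-1}\partial_t)^\nu(U\circ H_j)$. Integrating by parts $\nu$ times turns the contribution into the sum of three terms:
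\begin{itemize}
\item $C_{j\mu}\,U\circ H_j$, with $C_{j\mu}$ as in \eqref{effective};
\item a Volterra integral of $U\circ H_j$ with smooth kernel;
\item finitely many boundary terms at $t_0$.
\end{itemize}
For $s>\max n_{j\mu}$, the last two are compact operators of $U\in W^s$. The constants and initial states contribute operators of finite rank.

Let $X$ be the space of perturbations $\zeta$ of the constants, initial states and functions, with $u_{j\mu}\in W^{s-n_{j\mu}}(K_j)$. By Theorem~\ref{criterion} with $\sigma=1$, the linearized output map $\mathcal A:X\to\bigoplus_kW^s(I_k)$ is semi-Fredholm for large $s$. Its kernel consists of continuous functions and finite-dimensional vectors, so a finite list $\Delta$ as in the statement separates its elements. Hence
\begin{equation}\label{linear}
\|\zeta\|_X\le B\big(\|\mathcal A\zeta\|_{W^s}+|\Delta|\big).
\end{equation}
Under the further hypothesis, finitely many arcs in $\Omega_K$ remove the kernel. Their linearized output maps are bounded on $X$ by the same calculation, so \eqref{linear} then holds without $\Delta$.

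\emph{The nonlinear remainder.} We use interpolation, in the manner of Stefanov and Uhlmann \cite{su}. Let $\zeta$ be the error of the candidate, and let $\|\zeta\|_i$ be its norm with all functions measured in $W^i(K_j)$. Take $N=2s+4$. The candidate vector field $\bar f$ is bounded in $C^N$ near the true arcs.

Along a true arc the features stay in $K$. So $\bar f-f$ and $D\bar f-Df$ have $C^s$ norm at most $B\|\zeta\|_{s+2}$ as functions of time. By Gronwall's inequality and differentiation of the equation, the same bound holds for $\xi=\bar x-x$. Now write
\[
\dot\xi-Df(x)\xi=(\bar f-f)(x)+(D\bar f-Df)(x)\xi+\big[\bar f(x+\xi)-\bar f(x)-D\bar f(x)\xi\big].
\]
The last two terms have $C^s$ norm at most $B\|\zeta\|_{s+2}^2$. So does the difference between the first term and its linearization in $\zeta$. Therefore
\[
\|\bar o-o-\mathcal A\zeta\|_{W^s}\le B\|\zeta\|_{s+2}^2\le B'\|\zeta\|_0\|\zeta\|_{N}\le B''\|\zeta\|_X\|\zeta\|_N .
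\]
When $\|\zeta\|_N$ is small, this term is absorbed into the left side of \eqref{linear}. Finally, the norm of $X$ controls $\|\bar z-z^*\|_{1,K}$. \qed

\subsection{Proof of Corollary~\ref{cycle}}

In the plane, regularity of a sheet depends only on its base arc. We may therefore use an analytic sheet whose parameter $c$ linearizes the return map, by Koenigs' theorem. The return map is then $c\mapsto\lambda c$ with $0<\lambda<1$. The trajectory passes through the sheet at $c=c^*\lambda^\nu$ for all large $\nu$, with $c^*\ne0$.

These values form an infinite set, so we can choose $c_0,\dots,c_m$ among them with $P\ne0$. Take $\eps$ to be a high power of $\lambda$. The design of Theorem~\ref{threshold} then consists of $m+1$ passes, and its kernel in $X^{-s}(K)$ is finite-dimensional.

Let $J'$ be a fixed interval containing the time of $x_0$. After finitely many later passes over $J'$ are added, every remaining kernel element $z$ has $Tz=0$ on all sufficiently late passes over $J'$. The smooth function $c\mapsto Tz(x(\cdot,c))$ then vanishes on a sequence tending to $0$, and so vanishes to infinite order at $0$.

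By Lemma~\ref{coalesce}, $u$ is analytic on $J'$. Thus $Tz$ is analytic near $x_0$ and vanishes there. By hypothesis, $\beta=0$ and $u$ vanishes near the time of $x_0$, hence on all of $J'$. Lemma~\ref{continuation} gives $z=0$. The operator is now injective with closed range, which is the stated bound. \qed

\end{document}
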